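# Conflict-Aware Bipartite B-Matching Is Approximable Within Polylogarithmic Factors of Independent Set on Every Hereditary Class

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conflict-aware weighted bipartite B-matching (CA-WBM) assigns $n$ items to users, each of whom tolerates a given number of conflicting pairs. The problem contains Independent Set and is therefore hard to approximate. We prove a converse. If Independent Set has a polynomial-time $\rho$-approximation on a hereditary graph class, then CA-WBM with conflict graphs from that class has a randomised polynomial-time $O(\rho\log n+\sqrt{\rho}\log^{3/2}n)$-approximation. This holds for all weights, degree bounds and conflict thresholds. The ratio is $O(\rho\log n)$ if $\rho\ge\log n$, or if the thresholds may be exceeded by a factor of $\log n$.

We also show that a nearly logarithmic loss is necessary. Unless NP has randomised quasi-polynomial algorithms, no quasi-polynomial algorithm achieves ratio $(\log n)^{1-\epsilon}$ on perfect $P_7$-free conflict graphs, even if it may exceed the thresholds by a polylogarithmic factor. Maximum Weight Independent Set is polynomial-time solvable on these graphs. Finally, we nearly match the lower bound on $P_t$-free graphs, for each fixed $t\ge7$, with a quasi-polynomial $O(\log n)$-approximation that respects every threshold.

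**CCS Concepts:** Mathematics of computing → Graph algorithms; Approximation algorithms

**Keywords:** B-Matchings, Conflict Graphs, Graph Containers, Perfect Graphs, Hardness of Approximation

## 1. INTRODUCTION

Weighted bipartite B-matching selects a heaviest set of user–item edges subject to a degree bound at every vertex. Its conflict-aware version, CA-WBM [4], adds a model of diversity. A *conflict graph* joins items that are too similar, and user $u$ may receive at most $\tau(u)$ conflicting pairs.

Chen, Chester, Srinivasan, Wu and Thomo [3] proved that CA-WBM cannot be approximated within $n^{1-\epsilon}$ unless P = NP. Their reduction takes one user with threshold zero, which gives Maximum Weight Independent Set (MWIS). They then recovered tractability by replacing the conflict graph with quotas on disjoint groups. This leaves open all the conflict structures in between. Which of them admit good algorithms, and is Independent Set the only obstacle?

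The difficulty lies in positive thresholds. For example, take $m^2$ items of unit weight and one user with threshold $m^3$. If the conflict graph consists of $m$ disjoint cliques of size $m$, the user can take every item. If it is the complement of that graph, the user can take at most $2m^{3/2}$ items. Both graphs are perfect and have independence number $m$. Thus an optimal independent set can be polynomially far from an optimal solution. The greedy guarantee of [4], which is linear in the maximum conflict degree, is also polynomial here. To our knowledge, no polylogarithmic ratio was known even for perfect conflict graphs.

We show that, up to polylogarithmic factors, Independent Set is nevertheless the only obstacle on *every* hereditary class. Our algorithm computes an independent set in a random sample of the items. It then returns part of a *container* of that set, a sparse set in the whole graph that can be much larger than the sample.

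The corresponding statement for constant factors is false unless P = NP. When weights span many scales, a threshold can make conflicts within one scale nearly free while conflicts between scales remain prohibitive. In effect it deletes selected edges of the conflict graph, and we use this to hide a hard problem inside a perfect graph.

Our contributions are as follows:

- We prove that CA-WBM on perfect $P_7$-free conflict graphs has no polynomial-time constant-factor approximation unless P = NP. It has no quasi-polynomial $(\log n)^{1-\epsilon}$-approximation unless NP has randomised quasi-polynomial algorithms. Both bounds survive polylogarithmic violation of the thresholds (Section 3).
- On any hereditary class, we turn a $\rho$-approximation for unweighted Independent Set into a randomised $O(\rho\log n+\sqrt\rho\log^{3/2}n)$-approximation for CA-WBM. If thresholds may be exceeded by a factor of $\log n$, the ratio is $O(\rho\log n)$. On perfect graphs this matches the exponent of the lower bound (Section 4).
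- We give a quasi-polynomial $O(\log n)$-approximation, with no violation, on hereditary classes with dominated separators. These include the $P_t$-free graphs, where the exponent again matches for $t\ge7$ (Section 5).

## 2. DEFINITIONS AND PRELIMINARIES

A graph class is *hereditary* if it is closed under taking induced subgraphs. A graph is *$P_t$-free* if it has no induced path on $t$ vertices. For a vertex set $S$, we write $N[S]$ for its closed neighbourhood, $e(S)$ for the number of conflict edges inside it, and $w(S)$ for its weight.

### 2.1 Conflict-aware B-matchings

> **Conflict-Aware Weighted Bipartite B-Matching (CA-WBM) [4]**
> The input is a bipartite graph $G=((U,V),E,W)$ with positive edge weights, degree bounds $B:U\cup V\to\mathbb N$, thresholds $\tau:U\to\mathbb N$, and a conflict graph $\Gamma=(V,C)$. Choose for each $u\in U$ a set $S_u$ of its neighbours with $|S_u|\le B(u)$ and $e(S_u)\le\tau(u)$, so that each $v\in V$ lies in at most $B(v)$ sets. Maximise $\sum_u\sum_{v\in S_u}W(u,v)$.

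Throughout, $n=|V|$ and $L=\lceil\ln n\rceil$. Our bounds are asymptotic, so we assume that $n$ exceeds a suitable constant.

An algorithm has *ratio $r$ with slack $X\ge1$* if it respects all degree bounds, satisfies $e(S_u)\le X\tau(u)$, and obtains weight at least $\mathrm{OPT}/r$. Here OPT is the optimum under the original thresholds. When we do not mention slack, $X=1$. Randomised algorithms succeed with probability at least $2/3$, which repetition improves.

We write MIS for unweighted Maximum Independent Set. Both MIS and MWIS are polynomial-time solvable on perfect graphs [13].

### 2.2 Verifiers with few free bits

Our hardness proof uses the following consequence of a known PCP construction.

**THEOREM 1 (SAMORODNITSKY, TREVISAN [18]).** *For every fixed integer $f\ge4$, SAT has a polynomial-time non-adaptive verifier with the following properties. On a formula of length $N$, it uses $O(\log N)$ random bits and reads at most $f^2+2f$ bits of a proof. For each random string, it accepts at most $4^f$ answer patterns. A satisfiable formula has a proof accepted with probability at least $1/2$. For an unsatisfiable formula, every proof is accepted with probability at most $2^{1-f^2}$.*

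## 3. HARDNESS FOR PERFECT CONFLICT GRAPHS

The reduction of [3] gives no hardness on a class where MWIS is easy. Here we show that the threshold is a separate source of hardness.

**THEOREM 2.** *Fix $\epsilon\in(0,1)$ and $c\ge0$. Restrict CA-WBM to one user, no binding degree bounds, integer weights at most $n$, and perfect $P_7$-free conflict graphs.*

1. *Unless P = NP, no deterministic polynomial-time algorithm has a constant ratio with slack $(\log n)^c$.*
2. *Unless NP has randomised quasi-polynomial algorithms, no randomised quasi-polynomial algorithm has ratio $(\log n)^{1-\epsilon}$ with slack $(\log n)^c$.*

### 3.1 A gap for partial assignments

Fix $f\ge4$ and an integer $\ell\ge1$. Consider the verifier of Theorem 1 on a formula of length $N$, and let $R$ be the number of its random strings. Put

$$h=2^{\ell(f^2-3)},\qquad \eta=\frac{2f+1}{f^2-3},\qquad \gamma=\frac{2^{1-f^2}}{(f^2+2f)4^f},\qquad P=\lceil R/2\rceil^\ell .$$

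Regard each proof position that is ever read as a Boolean variable. Its *mass* is the number of random strings that read it. The total mass $M$ is at most $(f^2+2f)R$. For a literal $y$, let $\omega(y)$ be the mass of its variable. A *partial assignment* $\sigma$ is a set of literals without a complementary pair, and $\omega(\sigma)=\sum_{y\in\sigma}\omega(y)$.

A *view* is a random string together with an accepted answer pattern, which we read as a set of literals. A *term* is an $\ell$-tuple of views, and it contains all their literals. The set $\mathcal T$ of terms satisfies

$$|\mathcal T|\le(4^fR)^\ell\le h^\eta P. \tag{1}$$

We assume $\mathcal T\neq\emptyset$, since otherwise the formula is unsatisfiable. A view or term *survives* $\sigma$ if it contains no literal $\bar y$ with $y\in\sigma$.

**LEMMA 1.** *If the formula is satisfiable, at least $P$ terms survive some full assignment. If it is unsatisfiable, at most $P/h$ terms survive any $\sigma$ with $\omega(\sigma)\ge(1-\gamma)M$.*

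**PROOF.** The number of surviving terms is the $\ell$-th power of the number of surviving views. The first claim therefore follows from completeness.

For the second claim, at most $\gamma M$ random strings read an unassigned variable. They account for at most $4^f\gamma M\le2^{1-f^2}R$ views. Now extend $\sigma$ arbitrarily to a full proof. Every other random string has at most one surviving view, and has one only if it accepts this proof. These strings account for at most $2^{1-f^2}R$ further surviving views. In total, at most $2^{3-f^2}\lceil R/2\rceil$ views survive. □

### 3.2 The conflict graph

Let $\Lambda=2M|\mathcal T|Nh^2$. We define vertex-weighted graphs $\Gamma_0,\dots,\Gamma_h$. The graph $\Gamma_0$ has no vertices, and $\Gamma_i$ is built as follows:

- Create a clique $K$ with $\Lambda^i$ copies of every term. Each copy has weight $\Lambda^i$.
- For each literal $y$, create a *block* $H_y$. It is the disjoint union of $\Lambda^2\omega(y)/M$ copies of $\Gamma_{i-1}$, with their weights.
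- Join every vertex of $H_y$ to every vertex of $H_{\bar y}$.
- Join every copy of a term containing $\bar y$ to every vertex of $H_y$.

Write $\nu_i=P\Lambda^{2i}$. Our instance has conflict graph $\Gamma_h$ and one user, who is adjacent to all items and values them by their weights. The user has degree bound $n$ and threshold $\tau=hP\nu_h$. Each item has degree bound 1.

The number $n_i$ of vertices of $\Gamma_i$ satisfies $n_i=|\mathcal T|\Lambda^i+2\Lambda^2n_{i-1}$. Hence $\Lambda^h\le n\le(3\Lambda^2)^h$. In particular, all weights are at most $n$. Since $\Lambda=N^{O(\ell)}$, we also have

$$\log n=O(h\ell\log N). \tag{2}$$

**LEMMA 2.** *Every $\Gamma_i$ is perfect and $P_7$-free.*

**PROOF.** The graph $\Gamma_1$ is a clique. For $i\ge2$, form the *skeleton* of $\Gamma_i$ by replacing each block $H_y$ with one vertex $y$. Each set $K\cup\{y,\bar y\}$ induces the complement of a bipartite graph, which is perfect. The skeleton consists of these graphs glued along the clique $K$, so it is perfect too. Substituting perfect graphs for vertices preserves perfection [17]. By induction, $\Gamma_i$ is perfect.

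An induced path in the skeleton has at most two vertices in $K$, and they are consecutive. Deleting them leaves at most two subpaths, each inside a pair $\{y,\bar y\}$. The path thus has at most six vertices.

All vertices of a block have the same neighbours outside it, and no proper subset of $P_7$ with two or more vertices has that property. An induced $P_7$ in $\Gamma_i$ would therefore lie within one block or meet each block at most once. Induction excludes the first case, and the previous paragraph excludes the second. □

**LEMMA 3.** *If the formula is satisfiable, then $\mathrm{OPT}\ge h\nu_h$.*

**PROOF.** Fix a full assignment $\sigma$ and $P$ terms that survive it. Let $S_0=\emptyset$. Let $S_i$ contain all copies in $K$ of these terms, together with $S_{i-1}$ in each copy of $\Gamma_{i-1}$ in the blocks $H_y$, $y\in\sigma$. There are $\Lambda^2$ such copies, and no edge joins two of these parts. Therefore

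$$w(S_i)=\nu_i+\Lambda^2w(S_{i-1}),\qquad e(S_i)\le P\nu_i+\Lambda^2e(S_{i-1}).$$

It follows that $w(S_h)=h\nu_h$ and $e(S_h)\le\tau$. □

**LEMMA 4.** *If the formula is unsatisfiable, every set $S$ in $\Gamma_h$ with $e(S)\le N\tau$ has $w(S)\le4h^\eta\nu_h/\gamma$.*

**PROOF.** Charge $\lambda=1/(NhP)$ for each conflict, and define

$$\varphi_i=\frac1{\nu_i}\max_{S\subseteq V(\Gamma_i)}\bigl(w(S)-\lambda e(S)\bigr)\ge0 .$$

Fix $i\ge1$ and a maximiser $S$. Put $\Delta=\Lambda^{i-1}/\lambda$. A vertex in a block weighs at most $\Lambda^{i-1}$. If it belongs to $S$, it has at most $\Delta$ neighbours in $S$, since otherwise deleting it would increase the objective.

Let $\sigma=\{y:|S\cap H_y|>\Delta\}$. The bound on neighbours has two consequences. First, $S$ misses $H_{\bar y}$ whenever $y\in\sigma$, so $\sigma$ is a partial assignment. Second, $S\cap K$ contains at most $\Delta$ copies of any term that does not survive $\sigma$.

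There are at most $2M$ literals. The non-surviving terms and the blocks $H_y$ with $y\notin\sigma$ thus contribute weight at most

$$|\mathcal T|\Delta\Lambda^i+2M\Delta\Lambda^{i-1}
=\nu_i\left(\frac{|\mathcal T|Nh}{\Lambda}+\frac{2MNh}{\Lambda^2}\right)\le\frac{\nu_i}{h}.$$

Each surviving term contributes at most $\Lambda^{2i}$. Each copy of $\Gamma_{i-1}$ in the remaining blocks contributes at most $\varphi_{i-1}\nu_{i-1}$ after paying for its own conflicts. Let $s(\sigma)$ be the number of surviving terms. Ignoring the charges for all other conflicts gives

$$\varphi_i\le\frac{s(\sigma)}P+\frac{\omega(\sigma)}M\varphi_{i-1}+\frac1h .$$

Apply Lemma 1 if $\omega(\sigma)\ge(1-\gamma)M$, and apply (1) otherwise. We obtain

$$\varphi_i\le\max\left\{\varphi_{i-1}+\frac2h,\ \ h^\eta+(1-\gamma)\varphi_{i-1}+\frac1h\right\}.$$

Since $\varphi_0=0$, induction yields $\varphi_i\le h^\eta/\gamma+2i/h$. Finally, $\lambda N\tau=\nu_h$. Any set with at most $N\tau$ conflicts therefore weighs at most $(\varphi_h+1)\nu_h\le4h^\eta\nu_h/\gamma$. □

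**PROOF OF THEOREM 2.** By Lemmas 3 and 4, an algorithm with slack at most $N$ and ratio below $\gamma h^{1-\eta}/4$ decides satisfiability. Fix $f$ so that $\eta\le\epsilon/4$.

For part 1, take $\ell$ to be a large constant. The gap can be made larger than any given constant. By (2), the instance has polynomial size, and $(\log n)^c\le N$ for large $N$.

For part 2, take the least $\ell$ with $h\ge(\log N)^{1/\eta}$. Then $h$ and $\log n$ are polylogarithmic in $N$. A running time quasi-polynomial in $n$ is thus quasi-polynomial in $N$, and again $(\log n)^c\le N$. For large $N$, (2) gives $\log n\le h^{1+2\eta}$, so

$$(\log n)^{1-\epsilon}\le h^{1-2\eta}<\gamma h^{1-\eta}/4. \qquad\square$$

## 4. CA-WBM + HEREDITARY CONFLICTS

In this section, we prove our main algorithmic result. We reduce CA-WBM to an unweighted search problem (Section 4.1), solve that problem using any MIS algorithm (Section 4.2), and derive consequences (Section 4.3). We assume that $\rho=\rho(n)\ge1$ is nondecreasing and efficiently computable.

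**THEOREM 3.** *Let $\mathcal C$ be a hereditary class on which MIS has a polynomial-time, possibly randomised, $\rho$-approximation. For every $X\ge1$, CA-WBM with conflict graphs in $\mathcal C$ has a randomised polynomial-time algorithm with slack $X$ and ratio*

$$O\!\left(\rho h+\sqrt{\rho h/X}\,\log n\right).$$

*Here $h=\lceil\log_2 2b\rceil$, where $b=\min\{n,\max_uB(u)\}\ge1$. For unit weights, one may take $h=1$.*

### 4.1 Problem Formulation

The *one-user problem* asks for a heaviest vertex set $S$ with $|S|\le b$ and $e(S)\le\tau$. The first step is the locally greedy argument of [11], used for assignment problems in [6]. We include its proof.

**LEMMA 5.** *An algorithm with ratio $r$ and slack $X$ for the one-user problem on induced subgraphs of $\Gamma$ gives ratio $r+1$ and slack $X$ for CA-WBM. If all input weights are 1, it is only called with unit weights.*

**PROOF.** Delete vertices of degree bound zero, and process the users in turn. The *price* $\pi(v)$ is zero while item $v$ has fewer than $B(v)$ holders. Otherwise it is the least weight $W(u',v)$ among its holders $u'$.

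For the next user $u$, run the one-user algorithm with weights $W(u,v)-\pi(v)$, restricted to the neighbours where these are positive. Give the chosen items to $u$. Whenever a chosen item is full, take it away from a holder of least weight. This preserves feasibility, and prices never decrease. The total score rises by exactly the value of the one-user solution.

Let $\pi^*$ be the final prices, ALG the final score, and $(O_u)$ an optimal solution. The items of $O_u$ with positive adjusted weight form a feasible set in the call for $u$. Summing over users gives

$$r\cdot\mathrm{ALG}\ge\sum_u\sum_{v\in O_u}\bigl(W(u,v)-\pi^*(v)\bigr)\ge\mathrm{OPT}-\sum_vB(v)\pi^*(v)\ge\mathrm{OPT}-\mathrm{ALG}. \qquad\square$$

We next remove the weights.

> **$(a,g)$-Finder, for $a,g\ge1$**
> The input is a graph in $\mathcal C$ with at most $n$ vertices, and integers $k\ge1$ and $m\ge0$. If some $k$ vertices induce at most $m$ edges, return a set $A$ with
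> $$|A|\ge k/a\qquad\text{and}\qquad e(A)\le gm\,(|A|/k)^2 .$$
> Otherwise, return any set.

To *thin* a set $A$, repeatedly delete a vertex of maximum degree in the remaining set. One deletion from a set of size $j\ge2$ multiplies its number of edges by at most $1-2/j\le((j-1)/j)^2$. Thinning to $y\ge1$ vertices therefore leaves at most

$$e(A)\,y^2/|A|^2 \tag{3}$$

edges.

**LEMMA 6.** *Polynomially many calls to an $(a,g)$-finder solve the one-user problem with slack $X$ and ratio $16\max\{ah,\sqrt{gh/X}\}$. Here $h=\lceil\log_22b\rceil$, or $h=1$ for unit weights.*

**PROOF.** Let $w_{\max}$ be the largest weight. For $1\le j\le h$, define the *layer*

$$V_j=\{v:2^{-j}w_{\max}<w(v)\le2^{1-j}w_{\max}\}.$$

Run the finder on every layer, for all $k\le n$ and $m\le n^2$. Thin each output to every possible size. Return the heaviest resulting set with at most $b$ vertices and at most $X\tau$ edges.

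Let $O$ be optimal, and put $O_j=O\cap V_j$. The vertices of $O$ in no layer weigh at most $w_{\max}/2\le\mathrm{OPT}/2$ in total. The layers with $w(O_j)<\mathrm{OPT}/(4h)$ carry less than $\mathrm{OPT}/4$. The layers with $e(O_j)>4\tau w(O_j)/\mathrm{OPT}$ carry at most $\mathrm{OPT}/4$, and there are none if $\tau=0$. Hence some layer satisfies

$$\beta:=\frac{w(O_j)}{\mathrm{OPT}}\ge\frac1{4h},\qquad e(O_j)\le4\beta\tau .$$

Consider the output $A$ for this layer with $k=|O_j|$ and $m=e(O_j)$. Put

$$\theta=\min\left\{\frac1a,\sqrt{\frac X{4g\beta}}\right\},\qquad y=\max\{1,\lfloor\theta k\rfloor\}.$$

Then $\theta k/2\le y\le\min\{|A|,b\}$. Thin $A$ to $y$ vertices. If $y=1$, no edges remain. Otherwise, (3) bounds their number by $gm\theta^2\le X\tau$.

Every vertex in the layer weighs at least $w(O_j)/(2k)$. The thinned set thus weighs at least

$$\frac{\theta\beta}{4}\,\mathrm{OPT}\ge\frac{\mathrm{OPT}}{16}\min\left\{\frac1{ah},\sqrt{\frac X{gh}}\right\}. \qquad\square$$

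### 4.2 A Sampling Algorithm for CA-WBM

Algorithm 1 is a version of the container procedure of Kleitman and Winston [15]. It uses a fixed order of the vertices.

**Algorithm 1: CONTAINER**
**Input:** A graph $\Gamma$, an independent set $I$, and $\delta\in(0,1)$
**Output:** A fingerprint $F$ and a container $A$

```
1  A = V(Γ); F = ∅
2  while some vertex has degree > δ|A| in Γ[A] do
3      let v be the first such vertex
4      if v ∈ I then F = F ∪ {v}; A = A \ N[v]
5      else A = A \ {v}
6  return F, A
```

**LEMMA 7.** *On a graph with at most $n$ vertices, Algorithm 1 gives $I\subseteq F\cup A$, $e(A)\le\delta|A|^2/2$ and $|F|\le2L/\delta$. For fixed $\Gamma$ and $\delta$, the fingerprint determines the container.*

**PROOF.** Since $I$ is independent, its vertices leave $A$ only by entering $F$. The edge bound follows from the stopping rule. Each insertion into $F$ multiplies $|A|$ by at most $1-\delta$, and $A$ is nonempty before the last insertion. Thus $|F|\le1+L/\delta\le2L/\delta$. Finally, an examined vertex belongs to $I$ exactly when it belongs to the final $F$. Running the algorithm on $F$ therefore reproduces $A$. □

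A container is always sparse, but it need not be large. We obtain a large one by choosing $I$ inside a random sample. There are few containers, so it is unlikely that any small one receives many sampled vertices. This holds for all containers at once, so it does not matter how the MIS algorithm chooses $I$.

**Algorithm 2: SAMPLE-AND-EXPAND**
**Input:** $\Gamma\in\mathcal C$ with at most $n$ vertices, integers $k,m$, and a constant $\epsilon\in(0,1/8]$
**Output:** A sparse vertex set

```
1  if m ≤ εk then return a ρ-approximate independent set of Γ
2  δ = 16ρL²m/(ε³k²); p = εk/m
3  if δ ≥ 1 then return V(Γ)
4  put each vertex into Y independently with probability p
5  let I be a ρ-approximate independent set of Γ[Y]
6  return the container computed by CONTAINER(Γ, I, δ)
```

**LEMMA 8.** *The output $A$ of Algorithm 2 always satisfies*

$$e(A)\le8\epsilon^{-3}\rho L^2\,m\,(|A|/k)^2 .$$

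*If $n\ge\max\{16,1/\epsilon\}$ and some set $O$ of $k$ vertices has $e(O)\le m$, then $|A|\ge(1-4\epsilon)k/\rho$ with probability $\Omega(n^{-2})$.*

**PROOF.** The claimed edge bound equals $\delta|A|^2/2$. It is immediate at Lines 1 and 3, and follows from Lemma 7 at Line 6.

If the algorithm stops at Line 1, deleting one endpoint of each edge of $O$ leaves an independent set of size at least $(1-\epsilon)k$. If it stops at Line 3, then $|A|\ge k$. In the remaining case, $p<1$ and $\delta<1$. Put

$$\mu=\frac{pk}\rho=\frac{16L^2}{\epsilon^2\delta}.$$

Since $\mu\ge1$, we have $p\ge1/n$.

*The sample contains a large independent set.* Let $Z=|O\cap Y|-e(O\cap Y)$. The graph $\Gamma[Y]$ has an independent set of size at least $Z$. Moreover, $Z\le k$ and

$$\mathbb E Z\ge pk-p^2m=(1-\epsilon)pk .$$

It follows that $\Pr[Z\ge(1-2\epsilon)pk]\ge\epsilon p\ge n^{-2}$. Since $\mathcal C$ is hereditary, the MIS algorithm applies to $\Gamma[Y]$. Allowing for its own failure probability, with probability at least $\frac23n^{-2}$ we have

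$$|I|\ge(1-2\epsilon)\mu. \tag{4}$$

*No small container receives many sampled vertices.* Consider the containers of all independent sets of $\Gamma$. This family does not depend on $Y$. Fingerprints have size at most $q=2L/\delta=\epsilon^2\mu/(8L)$, so the number of containers is at most

$$(n+1)^q\le\exp(2Lq)=\exp(\epsilon^2\mu/4).$$

Call a container $A'$ *small* if $|A'|<(1-4\epsilon)k/\rho$. Then $|A'\cap Y|$ is binomial with mean $\mu'\le(1-4\epsilon)\mu$. The Chernoff bound gives

$$\Pr\bigl[|A'\cap Y|\ge(1-3\epsilon)\mu\bigr]\le\exp\left(-\frac{\epsilon^2\mu^2}{2(\mu'+\epsilon\mu/3)}\right)\le\exp(-\epsilon^2\mu/2).$$

The probability that this occurs for any small container is at most

$$\exp(-\epsilon^2\mu/4)=\exp(-4L^2/\delta)\le n^{-4}.$$

With probability at least $\frac23n^{-2}-n^{-4}$, it occurs for none and (4) holds. In that event, $I\subseteq Y$ and Lemma 7 give

$$|A\cap Y|\ge|I|-q\ge(1-3\epsilon)\mu .$$

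Hence $A$ is not small. □

**PROOF OF THEOREM 3.** Repeat Algorithm 2 with $\epsilon=1/8$ and keep the largest output. Polynomially many trials give a $(2\rho,\,2^{12}\rho L^2)$-finder whose failure probability is exponentially small in the input size. Now apply Lemmas 6 and 5. □

### 4.3 Consequences

Since $h=O(\log n)$, Theorem 3 gives ratio $O(\rho\log n+\sqrt\rho\log^{3/2}n)$ without slack. It gives $O(\rho\log n)$ whenever $\rho X\ge\log n$. For unit weights the ratio is $O(\rho+\sqrt\rho\log n)$, which is $O(\rho)$ once $\rho\ge\log^2n$.

Conversely, the reduction of [3] uses the MIS instance itself as the conflict graph. We therefore obtain a characterisation.

**COROLLARY 1.** *On every hereditary class, CA-WBM has a randomised polynomial-time polylogarithmic approximation if and only if MIS does. Likewise, it has a randomised polynomial-time $O(n^\epsilon)$-approximation for every $\epsilon>0$ if and only if MIS does.*

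On perfect graphs we may take $\rho=1$ and compare with Theorem 2.

**COROLLARY 2.** *On perfect conflict graphs, CA-WBM has randomised polynomial-time algorithms with ratio $O(\log^{3/2}n)$ without slack and ratio $O(\log n)$ with slack $\log n$. Unless NP has randomised quasi-polynomial algorithms, the latter ratio cannot be improved to $(\log n)^{1-\epsilon}$ for any fixed $\epsilon>0$.*

The method also applies to Sparsest $k$-Subgraph, which asks for $k$ vertices inducing the fewest edges. Run Algorithm 2 repeatedly for every $m$, thin each sufficiently large output, and keep the sparsest result. Lemma 8 and (3), with $\epsilon$ rescaled, give the following.

**COROLLARY 3.** *Fix $\epsilon>0$. Given a perfect graph and $k$, a randomised polynomial-time algorithm finds at least $(1-\epsilon)k$ vertices that induce $O(\epsilon^{-3}\log^2n)$ times as many edges as the sparsest set of $k$ vertices.*

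## 5. CA-WBM + DOMINATED SEPARATORS

Lemma 6 shows that a finder with $a=O(1)$ and $g=O(\log n)$ gives a logarithmic ratio without slack. We construct such a finder, in quasi-polynomial time, for classes that include the hard instances of Section 3.

### 5.1 Problem Formulation

**DEFINITION 1 (DOMINATED SEPARATORS).** *A class has $t$-dominated separators if, for every graph $\Gamma$ in it and every $Z\subseteq V(\Gamma)$, there is a set $Q$ of at most $t$ vertices such that each component of $\Gamma-N[Q]$ contains at most $|Z|/2$ vertices of $Z$.*

The $P_t$-free graphs have $t$-dominated separators, by the Gyárfás path argument [1, 5].

**THEOREM 4.** *Fix $t\ge1$. On a hereditary class with $t$-dominated separators, CA-WBM has a deterministic $O(\log n)$-approximation. Its running time is $n^{O(\log^3n)}$ times a polynomial in the input size.*

### 5.2 A Recursive Algorithm for CA-WBM

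We adapt the approximation scheme for MWIS of Chudnovsky et al. [5]. Our recursion stops while a component may still contain many vertices of the target set, and it takes arbitrary vertices there. Given the finder's inputs $k$ and $m$, put

$$d=\lfloor4m/k\rfloor,\qquad s=640t(d+1)L,\qquad J=\lceil\log_2n\rceil .$$

**Algorithm 3: SPLIT$(R,i)$**
**Input:** A vertex set $R$ of $\Gamma$ and a depth $i$
**Output:** A subset of $R$ whose components have at most $s$ vertices, and which is independent if $d=0$

```
1  if i = 0 and d ≥ 1 then return any min{|R|, s} vertices of R
2  if i = 0 and d = 0 then
       return a largest independent subset of R of size at most s
3  for every Q ⊆ R with |Q| ≤ 32tLJ + t do
4      A_Q = union of SPLIT(R', i−1) over the components R' of Γ[R] − N[Q]
5  return a largest A_Q
```

**LEMMA 9.** *SPLIT$(V(\Gamma),J)$ is a $(4,O(tL))$-finder and runs in time $n^{O(t\log^3n)}$.*

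**PROOF.** Each call makes $n^{O(tLJ)}$ recursive calls, and the depth is $J$. Line 2 takes time $n^{O(tL)}$. This proves the time bound.

Suppose $|O|=k$ and $e(O)\le m$. Let $O'$ consist of the vertices of degree at most $d$ in $\Gamma[O]$. Then $|O'|\ge k/2$. For $1\le i\le J$, define

$$\beta_i=\frac{2^{-i/2}+1/J}{16t},\qquad \xi_i=\frac{2^{-i/2}}{10}+t\beta_i .$$

Since $\sum_{i\ge1}2^{-i/2}<5/2$, we have $\sum_i\xi_i<1/2$. We claim that whenever $z=|O'\cap R|\le2^is$,

$$|\mathrm{SPLIT}(R,i)|\ge(1-\xi_1-\dots-\xi_i)\,z. \tag{5}$$

For $i=0$, Lines 1 and 2 return at least $z$ vertices. For $i\ge1$ and $z\le2^{i-1}s$, take $Q=\emptyset$ and use induction. We may thus assume $z>2^{i-1}s$.

Call $v\in R$ *heavy* if $N[v]$ contains at least $\beta_iz$ vertices of $O'\cap R$. Draw $\lfloor L/\beta_i\rfloor+1$ vertices independently and uniformly from $O'\cap R$. They miss the closed neighbourhood of a given heavy vertex with probability less than $1/n$. Hence some $Q_1\subseteq O'\cap R$ with $|Q_1|\le2L/\beta_i$ has all heavy vertices in $N[Q_1]$.

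Apply Definition 1 to $\Gamma[R]-N[Q_1]$ and the vertices of $O'$ that remain in it. This gives a set $Q_2$ of at most $t$ vertices, none of them heavy. Line 3 considers $Q=Q_1\cup Q_2$. Every component of $\Gamma[R]-N[Q]$ contains at most $z/2\le2^{i-1}s$ vertices of $O'$. The number of vertices of $O'\cap R$ in $N[Q]$ is at most

$$\frac{2L(d+1)}{\beta_i}+t\beta_iz\le\left(\frac{4L(d+1)}{\beta_i2^is}+t\beta_i\right)z\le\xi_iz .$$

Applying induction to the components proves (5). The final output $A$ therefore has $|A|\ge|O'|/2\ge k/4$.

The sets combined in Line 4 have no edges between them. If $d=0$, then $A$ is independent. If $d\ge1$, its components have at most $s\le5120tLm/k$ vertices. Using $|A|/k\ge1/4$, we get

$$e(A)\le s|A|/2\le10240\,tLm\,(|A|/k)^2. \qquad\square$$

Theorem 4 follows from Lemmas 9, 6 and 5. Together with Theorem 2, it gives the following.

**COROLLARY 4.** *Fix $t\ge7$. On $P_t$-free conflict graphs, CA-WBM has a quasi-polynomial $O(\log n)$-approximation. Unless NP has randomised quasi-polynomial algorithms, it has no quasi-polynomial $(\log n)^{1-\epsilon}$-approximation for any fixed $\epsilon>0$.*

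## 6. RELATED WORK

CA-WBM was introduced in [4], together with rounding heuristics and a greedy algorithm with ratio two plus the maximum conflict degree. Its inapproximability and its group-aware variants appear in [3]. Gupta, Jain and Saurabh [14] study allocation on hereditary classes of conflict graphs from a parameterised viewpoint, with conflicts forbidden outright.

The one-user problem has a quadratic packing constraint. Klimm et al. [16] give constant-factor approximations when such a constraint is convex, which a count of conflicts generally is not. For independent sets under a linear budget, Doron-Arad and Shachnai [7] obtain a tight factor of 2 on perfect graphs. Theorem 2 shows that a budget on conflicts behaves very differently. Watrigant, Bougeret and Giroudeau [20] give a 2-approximation for Sparsest $k$-Subgraph on chordal graphs. Corollary 3 has a weaker, bicriteria guarantee, but covers all perfect graphs.

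The closest technique to Section 4.2 comes from property testing. Independent sets in random samples were studied in [10, 12]. Blais and Seth [2] obtained nearly optimal sample bounds by taking a union bound over the containers of [15], and Seth [19] gave a tolerant tester. The union bound in Lemma 8 follows that approach. Those works decide a property from a sample. We use the argument to construct a solution in the whole graph from the output of an arbitrary approximation algorithm. Zamir [21] uses containers to speed up exact exponential-time algorithms.

The use of accepting views as vertices in Section 3 goes back to [9], and the link between free bits and approximation gaps to [8]. The removal of heavy vertices in Lemma 9 is taken from [5].

## 7. CONCLUSIONS

We showed that, for randomised algorithms, Independent Set determines the approximability of CA-WBM on every hereditary class up to a factor of $O(\log^{3/2}n)$. Unless NP has randomised quasi-polynomial algorithms, a loss of $(\log n)^{1-\epsilon}$ is unavoidable even on a class where MWIS is polynomial. The exponents match for perfect graphs with logarithmic slack. They also match without slack, in quasi-polynomial time, for $P_t$-free graphs with $t\ge7$.

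One gap remains. For polynomial-time algorithms without slack, we have not determined whether the worst-case exponent is $1$, $3/2$, or in between. This is open even on perfect graphs. By Lemma 6, an $(O(1),O(\log n))$-finder would settle that case.
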